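# Shills and Changing Values: The Minimax Regret of Bidding in Feedback-Manipulated Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under max-shilling, a bidder who loses a first-price auction is shown the larger of the highest real bid and a fake bid. Let $\gamma$ be the probability that the fake bid lies below the bids worth making. For a bidder with a fixed value, the known regret rate is $\min\{\sqrt T\gamma^{-1/4},T^{2/3}\}$. We determine the minimax regret when the values change adversarially. Up to logarithmic factors, it is
$$\min\big\{\sqrt{T/\gamma},\ \ T^{5/9}\gamma^{-2/9},\ \ T^{2/3}\big\}.$$
Changing values therefore have a polynomial cost under shilling, although they have none under honest feedback or win/loss feedback. If $\rho$ bids suffice to serve all values optimally, the rate is the minimum of this expression and $\sqrt T(\rho/\gamma)^{1/4}$. Our algorithm knows neither the shill distribution nor these parameters, and it needs no shape or smoothness assumption. A variant tolerates shills that adapt to the history, and is optimal whenever $\rho\le1/\gamma$ or $\gamma\le T^{-1/5}$.

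## 1. Introduction

An advertiser's value changes from one impression to the next. Values drift with the hour and the campaign, and the platform itself decides which impression is offered when. A bidding guarantee should therefore hold for every sequence of values. In the two classical feedback models, this requirement is free. The regret is $\widetilde\Theta(\sqrt T)$ when losers see the winning bid and $\widetilde\Theta(T^{2/3})$ when they see nothing, whether the value is constant or adversarial [Han et al., 2020; Balseiro et al., 2019].

Foscari, Tullii and Perchet [2026] introduced a model between these two, in which the platform allocates honestly but inflates its reports with shill bids. They assume i.i.d. values and a known shill distribution. We ask what a bidder can guarantee when she can rely on neither assumption.

The answer is a different rate. Write
$$\Psi(T,\gamma,\rho)=\min\Big\{\sqrt T\,(\rho/\gamma)^{1/4},\ \ \sqrt{T/\gamma},\ \ T^{5/9}\gamma^{-2/9},\ \ T^{2/3}\Big\},$$
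where $\gamma$ is the low-shill probability and $\rho$ is the number of bids needed to serve all values optimally. We prove that the minimax regret is $\widetilde\Theta(\Psi)$. The two extreme choices of $\rho$ compare as follows.

| Low-shill probability | One value | Arbitrary values |
|---|---|---|
| $T^{-1/5}\le\gamma\le1$ | $\sqrt T\gamma^{-1/4}$ | $\sqrt{T/\gamma}$ |
| $T^{-1/2}\le\gamma\le T^{-1/5}$ | $\sqrt T\gamma^{-1/4}$ | $T^{5/9}\gamma^{-2/9}$ |
| $T^{-2/3}\le\gamma\le T^{-1/2}$ | $\sqrt T\gamma^{-1/4}$ | $T^{2/3}$ |
| $\gamma\le T^{-2/3}$ | $T^{2/3}$ | $T^{2/3}$ |

### 1.1. Contributions

1. We achieve regret $\widetilde O(\Psi)$ for adaptively chosen values, an arbitrary competing-bid distribution and an arbitrary unknown shill distribution (Theorem 1).
2. If the shill distribution may also depend on the history, we lose only an additive $\widetilde O(\min\{\sqrt{\rho T},T^{3/5}\})$ (Theorem 2).
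3. We prove an $\Omega(\Psi)$ lower bound for all $T,\gamma,\rho$. It holds even if the shill distribution and the whole value sequence are announced in advance (Theorem 3).
4. We show that the shill must not see the current bid. If it does, the regret is $\widetilde\Omega(T^{2/3})$ already for one value and $\gamma=1/2$ (Proposition 5).

### 1.2. Related work

The closest work is Foscari et al. [2026]. For i.i.d. values, a known and locally regular shill distribution, and a reverse-hazard-rate condition on the competition, they obtain $\widetilde O(\min\{T^{2/3},\rho^{1/4}\sqrt T\gamma^{-1/4}\})$. Their lower bound uses one bid region. They leave open the cases of several regions, unknown shills and richer shilling models. We borrow their feedback identity, their all-or-nothing shill, and their split of the information into a direct term and a report term. Their $\rho$ counts connected active regions and can be smaller than ours, so our theorem does not subsume theirs for all i.i.d. values.

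Han et al. [2020] obtain $\widetilde O(\sqrt T)$ for obliviously adversarial values and honest reports. The $T^{2/3}$ rate for binary feedback comes from Kleinberg and Leighton [2003] and Balseiro et al. [2019]. Han et al. and Wen et al. [2024] prove lower bounds for abstract bandits with cross-learning by presenting contexts in blocks, ordered so that early blocks do not help later ones. We use this idea. Their bounds do not transfer to auctions, where the rewards of nearby bids are correlated. Results on random feedback graphs [Li et al., 2019; Esposito et al., 2022] do not exploit that correlation either.

Our algorithm descends through accuracy levels as in Auer [2002]. Its counting argument is a relative of the classical approximation of a planar convex body by $O(\varepsilon^{-1/2})$ segments [Dudley, 1974]. Randomized bids serve as an experimental device in Waisman et al. [2019], for a different estimation problem.

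The incentives to shill are studied by Akbarpour and Li [2020] and Komo et al. [2024]. Wang et al. [2023] study learning when payments are manipulated.

### 1.3. Technical challenges

Reports carry information only upward. If the values fall slowly, the lowest plausible bid keeps entering unexplored territory. Our algorithm responds by sampling *windows* that are deliberately wider than the current set of plausible bids. Convexity limits both the number of windows and their overlap.

An unknown shill distribution cannot be divided out. We cancel it by comparing the reports that follow two different bids. Inside a window, this determines the competing distribution up to a scale factor.

The scale factor is the main obstacle. Measuring it separately in every window gives only a $T^{3/5}$ guarantee, even for constant $\gamma$. We instead propagate it downward from the bid $1$, where every CDF equals one, along a dyadic chain whose cost is shared among the windows.

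Finally, the lower bound must allow the learner to buy information for future values by underbidding. The price of doing so produces the exponent $5/9$.

**Notation.** $C$ denotes an absolute constant that may change between lines. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide absolute constants and powers of $\log T$. A prime marks a quantity computed from a candidate model.

## 2. Model Setting

The highest real competing bid has a fixed unknown CDF $F$ on $[0,1]$. Round $t=1,\dots,T$ proceeds as follows.

1. An adversary who has seen all earlier rounds chooses a value $v_t$ from a set $\mathcal V\subseteq[0,1]$ and a shill CDF $G_t$ on $[0,1]$. The learner sees only $v_t$.
2. The learner's possibly random bid $p_t$, the real bid $b_t\sim F$ and the shill bid $s_t\sim G_t$ are drawn independently, given the past and these choices.
3. If $p_t\ge b_t$, the learner wins and earns $v_t-p_t$. Otherwise she earns nothing and sees $o_t=\max\{b_t,s_t\}$.

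The shill is *stationary* if every $G_t$ equals one fixed CDF $G$, as in Foscari et al. In general we call it *adaptive*. With $u(v,p)=(v-p)F(p)$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{p\in[0,1]}u(v_t,p)-u(v_t,p_t)\Big).$$

An instance has *parameters* $\gamma\in(0,1]$ and $\rho\in\{1,2,\dots,\infty\}$ if:

- $G_t(p)\ge\gamma$ for all $t$ and every bid $p$ whose utility is within $T^{-1/4}$ of optimal for some $v\in\mathcal V$;
- some set of at most $\rho$ bids contains, for each $v\in\mathcal V$, an optimal bid not exceeding $v$.

The second condition always holds with $\rho=|\mathcal V|$.

For a shill CDF $G$ and $q\ge p$, the probability that the bid $p$ loses and receives a report at most $q$ is
$$H_p(q)=G(q)\big(F(q)-F(p)\big).$$
Consequently,
$$H_{p_1}(q)-H_{p_2}(q)=G(q)\big(F(p_2)-F(p_1)\big)\qquad(p_1\le p_2\le q).\tag{1}$$

### 2.1. Impact of changing values

The following heuristic explains $\Psi$ and is not used in the proofs. Suppose we want accuracy $\varepsilon$ on a bid region of $F$-mass $w$, using $n$ rounds. Testing $k$ bids directly has variance $k/n$. Interpolating between them through the reports has variance $w/(k\gamma n)$. Balancing the two gives $n\approx\varepsilon^{-2}\sqrt{w/\gamma}$.

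If $m$ regions of mass $1/m$ arrive from highest to lowest, none helps the next, and the total is $\varepsilon^{-2}\sqrt{m/\gamma}$ rounds. However, bidding one region too low costs only about $1/m^2$, so regions merge once $m>\varepsilon^{-1/2}$. Solving $T=\varepsilon^{-9/4}\gamma^{-1/2}$ gives regret $T\varepsilon=T^{5/9}\gamma^{-2/9}$. The terms $\sqrt{T/\gamma}$ and $T^{2/3}$ come from using only reports or only auction outcomes.

## 3. Upper bound

### 3.1. The shape of the near-optimal sets

The algorithm bids on the grid $\mathcal P=\{0,1/T,\dots,1\}$. Rounding a bid $p\le v$ up to the grid loses at most $1/T$. For $p\in\mathcal P$, define
$$\Delta(v,p)=\max_{q\in\mathcal P}u(v,q)-u(v,p)\in[0,1],\qquad\mathcal N(v,\alpha)=\{p\in\mathcal P:\Delta(v,p)\le\alpha\},$$
and fix a grid maximizer $p^*(v)$. The sets $\mathcal N(v,\alpha)$ need not be intervals. The only structure we use is that utility is linear in the value.

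**Lemma 1.** *For all values $v,\tilde v$ and grid bids $p,\tilde p$,*
$$\Delta(v,p)-\Delta(\tilde v,p)\le(v-\tilde v)\big(F(p^*(v))-F(p)\big),\tag{2}$$
$$(\tilde v-v)\big(F(p)-F(\tilde p)\big)\le\Delta(v,p)+\Delta(\tilde v,\tilde p).\tag{3}$$

### 3.2. Overview of the algorithm

The algorithm keeps a confidence set $\mathcal C$ for $F$. At each accuracy level $\varepsilon_\ell=4^{-\ell}$, it also keeps a list of windows $W\subseteq\mathcal P$. A window runs its own experiment in the rounds assigned to it, bidding only inside $W$. It is *finished* once all utility differences within it have been certified to accuracy $\varepsilon_\ell/8$. Appendix A specifies $\mathcal C$ and the experiment.

> **Algorithm 1 (one round, with value $v$).** Set $A_{-2}=A_{-1}=A_0=\mathcal P$. For $\ell=0,1,2,\dots$:
>
> 1. If $\varepsilon_\ell\le T^{-1/2}$, bid any element of $A_\ell$ and end the round.
> 2. Let $W$ be the oldest level-$\ell$ window with $A_\ell\subseteq W\subseteq A_{\ell-2}$. If there is none, open the window $W=A_{\ell-1}$.
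> 3. If $W$ is unfinished, let it choose the bid and end the round.
> 4. Otherwise pick any $F'\in\mathcal C$ and set
> $$A_{\ell+1}=\Big\{p\in A_\ell:\max_{q\in A_\ell}u'(v,q)-u'(v,p)\le\tfrac32\varepsilon_{\ell+1}\Big\}.$$

In step 2, the first inclusion makes the window useful for the current value, and the second makes it cheap to play. A new window has slack on both sides, which lets nearby values reuse it.

The algorithm has a stationary mode and an adaptive mode, which differ only in the definition of $\mathcal C$. Its only other input is $T$.

**Theorem 1 (Stationary shills).** *On every instance with a stationary shill and parameters $(\gamma,\rho)$, the stationary mode satisfies*
$$R_T=\widetilde O\big(\Psi(T,\gamma,\rho)\big).$$

**Theorem 2 (Adaptive shills).** *On every instance with parameters $(\gamma,\rho)$, the adaptive mode satisfies*
$$R_T=\widetilde O\Big(\Psi(T,\gamma,\rho)+\min\{\sqrt{\rho T},\,T^{3/5}\}\Big).$$

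In both theorems, the bound $\widetilde O(T^{2/3})$ holds without any low-shill condition. The proofs are in Appendix B.

## 4. Lower Bound

**Theorem 3 (Multi-region lower bound).** *There is an absolute constant $c>0$ with the following property. Fix $T,\gamma,\rho$, and let the shill equal $0$ with probability $\gamma$ and $1$ otherwise. There is a nonincreasing sequence with at most $\rho$ distinct values such that every learner, even one who knows the shill distribution and the sequence, has*
$$R_T\ge c\,\Psi(T,\gamma,\rho)$$
*for some $F$.*

*Sketch of Proof.* The full proof is in Appendix C. We make the expected payment a convex piecewise linear function of the winning probability, with $m$ pieces. Each piece is flat for one value and hides one bid that is better by order $\varepsilon$. The values arrive in decreasing order.

A bid placed $d$ regions too low informs $d$ additional regions that are still to come. When $\varepsilon\lesssim m^{-2}$, it also costs at least $d\varepsilon$. A learner with regret at most $\varepsilon T$ therefore has only $O(T/m)$ informative rounds for a typical region, which is too few to locate the hidden bid.

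**Corollary 4.** *The minimax regret over instances with parameters $(\gamma,\rho)$ and a stationary shill is $\widetilde\Theta(\Psi)$. The same holds for adaptive shills if $\rho\le1/\gamma$ or $\gamma\le T^{-1/5}$.*

*Proof.* The first claim combines Theorems 1 and 3. For the second, let $\Phi=\min\{\sqrt{\rho T},T^{3/5}\}\le T^{2/3}$. Either condition gives $\Phi\le\sqrt{T/\gamma}$. The other two terms of $\Psi$ are the geometric means $(\sqrt{\rho T})^{1/2}(\sqrt{T/\gamma})^{1/2}$ and $(T^{3/5})^{5/9}(\sqrt{T/\gamma})^{4/9}$. Hence $\Phi\le\Psi$. ∎

Theorem 2 lets the auctioneer use the entire past. Dependence on the current bid cannot be allowed as well.

**Proposition 5.** *If $G_t$ may depend on $p_t$, the minimax regret is $\Omega(T^{2/3}/\log T)$, even when $v_t\equiv1$ and $G_t(0)\ge1/2$ always.*

## 5. Conclusion

We have determined, up to logarithms, the cost of stationary max-shilling for arbitrary values and arbitrary competition. Knowing the shill distribution does not improve this cost, whereas having a constant value can improve it polynomially.

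Several questions are not settled here. For adaptive shills, our bounds need not match when $\rho>1/\gamma$ and $\gamma>T^{-1/5}$. Our lower bound uses ordered values and discrete distributions, so it does not show that the factor $\rho^{1/4}$ is necessary for i.i.d. values or under shape restrictions. Our guarantees are also purely statistical: the confidence set has bilinear constraints, and we make no claim about running time.

## Appendix A. Algorithm for Unknown Shills

We may assume that $T$ exceeds an absolute constant. Set
$$\kappa=\lceil16\ln T\rceil,\qquad\mathcal K=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\},\qquad L=C_1\ln T,$$
where $C_1$ is a large absolute constant.

### A.1. Stages

Consider a level-$\ell$ window $W$, and let $a=\min W$ and $z=\max W$. The window stores a set $Z$ of unresolved bids, initially $W$, and a length $n$, initially $1$. A *stage* consists of the next $n$ rounds assigned to $W$. These rounds need not be consecutive.

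For $k\in\mathcal K$, cut the sorted set $Z$ into consecutive *$k$-groups* of size $\lceil|Z|/(\kappa k)\rceil$, the last possibly smaller. The *$k$-anchors* are $a$, $z$, and the smallest and largest elements of every $1$-group and every $k$-group. There are at most $6\kappa k$ of them.

In each round of the stage, draw $k$ uniformly from $\mathcal K$ and bid a uniformly random $k$-anchor. The resulting distribution $\pi$ satisfies
$$\pi(p)\ge\frac1{6\kappa k|\mathcal K|}\qquad\text{for every $k$-anchor }p.\tag{4}$$

### A.2. The confidence set

For each $p$ with $\pi(p)>0$, a pair of CDFs $(F',G')$ on $[0,1]$ predicts the following probabilities $\mu'$:

- $F'(p)$ for a win;
- $H'_p(q_2)-H'_p(q_1)$ for a loss with report in $(q_1,q_2]$, where $p\le q_1<q_2$ are grid points.

The choice $q_1=p$ gives $H'_p(q_2)$ itself. For each such event, let $X$ count the rounds of the stage in which $p$ was bid and the event occurred. The pair *passes* a completed stage if all these counts satisfy
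$$\big|\sqrt X-\sqrt{n\pi(p)\mu'}\big|\le\sqrt L.$$

In the **stationary mode**, $\mathcal C$ consists of the $F'$ for which a single $G'$ makes $(F',G')$ pass every completed stage of every window. In the **adaptive mode**, $G'$ may depend on the stage. In both modes $\mathcal C$ only shrinks. If it becomes empty, the algorithm bids $0$ from then on.

### A.3. Resolving bids

When a stage ends, update $\mathcal C$. Then remove from $Z$ each $q$ such that, for every $v\in[0,1]$, the quantity $u'(v,q)-u'(v,a)$ varies by at most $\varepsilon_\ell/16$ over $F'\in\mathcal C$. If fewer than half of the bids in $Z$ are removed, the stage is *stalled* and $n$ is doubled. The window is finished when $Z$ is empty.

## Appendix B. Proofs of Section 3

### B.1. Proof of Lemma 1

Subtracting $\Delta(\tilde v,p)\ge u(\tilde v,p^*(v))-u(\tilde v,p)$ from $\Delta(v,p)=u(v,p^*(v))-u(v,p)$ gives (2). The left side of (3) equals $[u(v,\tilde p)-u(v,p)]+[u(\tilde v,p)-u(\tilde v,\tilde p)]$, and each bracket is at most the corresponding gap. ∎

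### B.2. Proof of Theorems 1 and 2

We state the auxiliary lemmas first and prove them in B.3. For a completed stage of length $n$, let $G$ be the average of $G_t$ over its rounds, and put
$$\nu=24\kappa|\mathcal K|L/n\ \ge\ 1/T.$$

**Lemma 2 (Good event).** *With probability at least $1-1/T$, every completed stage is passed by its true pair $(F,G)$. On this event, every set computed by Algorithm 1 at value $v$ satisfies*
$$\mathcal N(v,\varepsilon_\ell)\subseteq A_\ell\subseteq\mathcal N(v,2\varepsilon_\ell).\tag{5}$$

We work on this event from now on. Suppose $(F',G')$ passes a stage. By (4), any tested probability $\mu$ at a $k$-anchor $p$ satisfies $|\sqrt{\mu'}-\sqrt\mu|\le\sqrt{k\nu}$. Therefore
$$|\mu'-\mu|\le2\sqrt{k\nu\mu}+k\nu,\qquad|F'(p)-F(p)|\le2\sqrt{k\nu}.\tag{6}$$
For $1$-anchors $p_1\le p_2$ and a grid point $q\ge p_2$, identity (1) then gives
$$\big|G'(q)(F'(p_2)-F'(p_1))-G(q)(F(p_2)-F(p_1))\big|\le4\sqrt{\nu H_{p_1}(q)}+2\nu.\tag{7}$$
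For a stationary shill, (7) also holds when $p_1$ and $p_2$ come from two stages of equal length that $(F',G')$ both passes.

Fix a level with $\varepsilon=\varepsilon_\ell>T^{-1/2}$, and set $\rho_\varepsilon=\min\{\rho,\varepsilon^{-1/2}\}$. All windows below belong to this level. By (5), a window opened at value $v$ satisfies
$$\mathcal N(v,4\varepsilon)\subseteq W\subseteq\mathcal N(v,8\varepsilon).\tag{8}$$
Its *mass* is $w=F(z)-F(a)$. Its *class* $\omega$ is the smallest of $\varepsilon,2\varepsilon,4\varepsilon,\dots,1$ that is at least $w$.

**Lemma 3 (Geometry of windows).**

1. *Any $M$ windows of class $\omega$ satisfy $\max F(z)-\min F(a)\ge(M-1)\omega/256$.*
2. *The sum of $\omega$ over all windows is $O(\log T)$.*
3. *There are $O(\rho_\varepsilon\log T)$ windows.*

Call the level *fine* if $\varepsilon\le T^{-1/4}/9$. At a fine level, (8) shows that every bid in a window is $T^{-1/4}$-optimal for some value in $\mathcal V$. Hence $G(q)\ge\gamma$ for all $q\ge a$.

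Within a window, write $x(q)=F(q)-F(a)$ and $\operatorname{err}(q)=|x'(q)-x(q)|$.

**Lemma 4 (Transfer from anchors).** *Consider a completed stage at a fine level, and let $k\in\mathcal K$. For at least half of the bids $q\in Z$, there is a $k$-anchor $c$ such that every passing pair satisfies*
$$\operatorname{err}(q)\le C\Big(\operatorname{err}(c)+\sqrt{\frac{\nu w}{k\gamma}}+\frac\nu\gamma\Big).$$

Let $n_W$ be the length of the last stalled stage of $W$, or $0$ if there is none.

**Lemma 5 (One window).** *At every level, $n_W=\widetilde O(\varepsilon^{-2}(1+w/\varepsilon))$. At a fine level, also $n_W=\widetilde O(\varepsilon^{-2}(1+\sqrt{w/\gamma}))$.*

**Lemma 6 (Shared calibration).** *In the setting of Theorem 1, at a fine level, $\sum_Wn_W=\widetilde O(\varepsilon^{-2}/\gamma)$.*

We now bound the number $T_\ell$ of rounds assigned to level $\ell$. A window has $O(\log T)$ stages, since each completed stage halves $Z$ or doubles $n$. Each stage, including an incomplete one, has length at most $\max\{1,2n_W\}$. Thus $T_\ell\le O(\log T)\sum_W(1+n_W)$.

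Lemmas 3 and 5 give $T_\ell=\widetilde O(\varepsilon^{-3})$ at every level. At a fine level, together with Cauchy–Schwarz, they also give
$$T_\ell=\widetilde O\Big(\varepsilon^{-2}\big(\rho_\varepsilon+\sqrt{\rho_\varepsilon/\gamma}\big)\Big).\tag{9}$$
For Theorem 1, use (9) when $\rho_\varepsilon\le1/\gamma$ and Lemma 6 otherwise. At a fine level this yields
$$T_\ell=\widetilde O\Big(\min\big\{\varepsilon^{-2}\sqrt{\rho/\gamma},\ \ \varepsilon^{-2}/\gamma,\ \ \varepsilon^{-9/4}\gamma^{-1/2},\ \ \varepsilon^{-3}\big\}\Big).\tag{10}$$
For Theorem 2, note that $\sqrt{\rho_\varepsilon/\gamma}\le\rho_\varepsilon$ when $\rho_\varepsilon>1/\gamma$. So (10) holds with the additional term $\widetilde O(\min\{\rho\varepsilon^{-2},\varepsilon^{-5/2}\})$.

A round assigned to level $\ell$ bids in $A_{\ell-2}$, and so has regret at most $32\varepsilon+1/T$. For $\alpha\ge1$ and $B>0$,
$$\varepsilon\min\{T,B\varepsilon^{-\alpha}\}\le T^{1-1/\alpha}B^{1/\alpha}.$$
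The four terms of (10) therefore give the four terms of $\Psi$, and the additional term gives $\min\{\sqrt{\rho T},T^{3/5}\}$.

A level that is not fine contributes $\widetilde O(\varepsilon^{-2})=\widetilde O(\sqrt T)$. The rounds that end in step 1 contribute $O(\sqrt T)$, and the failure of the good event contributes at most $1$. There are $O(\log T)$ levels and $\Psi\ge\sqrt T$, so both theorems follow. The estimate $T_\ell=\widetilde O(\varepsilon^{-3})$ did not use $\gamma$, which gives the unconditional $T^{2/3}$ bound. ∎

### B.3. Proof of Auxiliary Lemmas

#### B.3.1. Proof of Lemma 2

We use Freedman's inequality [1975]. If martingale differences bounded by $1$ in absolute value have sum $S$ and total conditional variance $V$, then
$$\mathbb P\big(|S|\ge\sqrt{2j\tau}+2\tau/3,\ V\le j\big)\le2e^{-\tau}.$$

Number the stages by their first rounds, and fix a stage number, a bid and a tested event. Whether round $t$ belongs to this stage is determined before $p_t,b_t,s_t$ are drawn, and so is $\pi$. Let $\Lambda$ be the sum of the conditional expectations of the indicators counted by $X$. Their total conditional variance is at most $\Lambda$.

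Take $\tau=7\ln T$ and a union bound over the $O(T^4)$ counts and over $j=1,\dots,T$. With probability at least $1-1/T$, all counts satisfy
$$|X-\Lambda|\le\sqrt{2(\Lambda+1)\tau}+2\tau/3.$$
Since $|\sqrt X-\sqrt\Lambda|\le\min\{|X-\Lambda|/\sqrt\Lambda,\ |X-\Lambda|^{1/2}\}$, this gives $|\sqrt X-\sqrt\Lambda|\le C\sqrt\tau\le\sqrt L$. Because $H_p$ is linear in $G$, a completed stage has $\Lambda=n\pi(p)\mu$. This proves the first claim, and so $F\in\mathcal C$ at all times.

The inclusions (5) are trivial for $\ell\le0$. Suppose they hold at level $\ell$ and the algorithm reaches step 4. Then $A_\ell$ contains $p^*(v)$ and lies in a finished window. Every $F'\in\mathcal C$ estimates all utility differences in that window within $\varepsilon_\ell/8=\varepsilon_{\ell+1}/2$. The estimated gaps have the same accuracy, so the threshold $\frac32\varepsilon_{\ell+1}$ gives (5) at level $\ell+1$. ∎

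#### B.3.2. Proof of Lemma 3

*Separation.* Let $W$ be opened at value $v$, and let $\widetilde W$ be opened later at value $\tilde v$. Then $W$ failed one of the inclusions in step 2. By (5) and (8), one of the following holds:

- some $p\in\widetilde W$ has $\Delta(\tilde v,p)\le2\varepsilon$ and $\Delta(v,p)>4\varepsilon$;
- some $p\in W$ has $\Delta(v,p)\le8\varepsilon$ and $\Delta(\tilde v,p)>16\varepsilon$.

Since $p^*(v)\in W$ and $p^*(\tilde v)\in\widetilde W$, inequality (2) gives in both cases
$$|v-\tilde v|\Big(\max_{W\cup\widetilde W}F-\min_{W\cup\widetilde W}F\Big)>2\varepsilon.\tag{11}$$

*Overlap.* We claim that no point lies in more than $128$ of the intervals $[F(a),F(z)]$ of one class. In class $\omega=\varepsilon$, (11) forces the left endpoints to be more than $\varepsilon$ apart, so the intervals are disjoint.

Let $\omega>\varepsilon$, and suppose $129$ intervals contain a point $y$. By (11), their opening values are more than $\varepsilon/\omega$ apart. Let $W$ be the window with the median value $v$, and let $W_-$ and $W_+$ be those with the extreme values $v_-<v<v_+$. Then $|v_\pm-v|>64\varepsilon/\omega$. By (3) and (8),
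$$F(z)-y\le F(z)-F(a_+)\le\frac{16\varepsilon}{v_+-v}<\frac\omega4,\qquad y-F(a)\le F(z_-)-F(a)<\frac\omega4.$$
So $w<\omega/2$, contradicting the definition of the class.

For $\omega=\varepsilon$, part 1 follows from the spacing of the left endpoints. For $\omega>\varepsilon$, it follows from the overlap bound, since each interval has length more than $\omega/2$. Each class thus has at most $1+256/\omega$ windows, which gives part 2.

*Counting.* By the overlap bound, part 3 follows once we find $O(\rho_\varepsilon)$ points that meet all the intervals.

If $\rho$ is finite, round the $\rho$ optimal bids up to the grid. By (8), every window contains one of them, so $\rho$ points suffice.

For the other bound, recall that the minimum number of points meeting a finite family of closed intervals equals the maximum size of a disjoint subfamily. Let $W_1,\dots,W_r$ have disjoint intervals in increasing order, with opening values $v_i$ and $p_i^*=p^*(v_i)$. Since $p_i^*\notin W_{i+1}$, (8) and (2) give
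$$4\varepsilon<\Delta(v_{i+1},p_i^*)\le(v_{i+1}-v_i)\big(F(p_{i+1}^*)-F(p_i^*)\big).$$
Both factors are positive, and each sums over $i$ to at most $1$. Cauchy–Schwarz gives $2\sqrt\varepsilon\,(r-1)\le1$. ∎

#### B.3.3. Proof of Lemma 4

We use a counting fact.

> **(∗)** If $\psi$ is nondecreasing on $Z$ with total increase at most $V$, then at least three quarters of $Z$ lies in $k$-groups on which $\psi$ increases by at most $8V/(\kappa k)$.

Indeed, at most $\kappa k/8$ groups have a larger increase. Any such group has at least two elements. If one exists, then $|Z|>\kappa k$, so all groups have size at most $2|Z|/(\kappa k)$.

Write $H=H_a=Gx$. Apply (∗) to $\psi=\ln\max\{H,\nu\}$, with $V=\ln T$, at the scales $1$ and $k$. For at least half of the bids $q\in Z$, the function $\max\{H,\nu\}$ grows by a factor at most $2$ on the $1$-group of $q$, and by a factor at most $1+1/k$ on its $k$-group. Fix such a $q$ and put $h=H(q)$.

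*Case $h\le576\nu$.* Let $c$ be the largest element of the $k$-group of $q$. Then $H(c)\le C\nu$, so $x(c)\le C\nu/\gamma$. By monotonicity of $F$ and $F'$,
$$\operatorname{err}(q)\le\max\{x(c),x'(c)\}\le\operatorname{err}(c)+C\nu/\gamma.$$

*Case $h>576\nu$.* Let $r$ be the smallest element of the $1$-group of $q$. Let $c$ be the larger of $r$ and the smallest element of its $k$-group. Then $r\le c\le q$, $H(r)\ge h/2$ and $H(q)-H(c)\le h/k$.

For $y\ge r$, put $J(y)=H(y)-H_r(y)=G(y)x(r)$. Both $J$ and $H_r$ are nonnegative and nondecreasing, and $J(r)=H(r)$. Hence
$$h/2\le J(c)\le H(c)\le h,$$
and each of $H,H_r,J$ increases by at most $h/k$ between $c$ and $q$.

Since $a$ and $r$ are $1$-anchors, (6) gives two estimates:

- the errors in $H(c)$ and $J(c)$ are at most $6\sqrt{\nu h}\le h/4$;
- the errors in $H(q)-H(c)$ and $J(q)-J(c)$ are at most $4\sqrt{\nu h/k}+2\nu$.

In particular $H'(c),J'(c)\ge h/4$. Define $\alpha=H(q)/H(c)$ and $\beta=J(q)/J(c)$. Writing each ratio as one plus an increment over its denominator, we obtain
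$$|\alpha'-\alpha|+|\beta'-\beta|\le C\Big(\sqrt{\frac\nu{kh}}+\frac\nu h\Big),\qquad1\le\alpha,\beta,\alpha',\beta'\le C.$$
Now $\beta=G(q)/G(c)$, so the shill cancels: $x(q)=x(c)\,\alpha/\beta$. The same identity holds in the candidate model. Therefore
$$\operatorname{err}(q)\le C\operatorname{err}(c)+Cx(q)\Big(\sqrt{\frac\nu{kh}}+\frac\nu h\Big).$$
The bounds $h\ge\gamma x(q)$ and $x(q)\le w$ finish the proof. ∎

#### B.3.4. Proof of Lemma 5

We first give a sufficient condition for removing a bid. We have
$$u(v,q)-u(v,a)=(v-q)x(q)-(q-a)F(a).$$
Taking $q=z$ and the opening value, (8) gives $(z-a)F(a)\le w+8\varepsilon\le9\omega$. By (6), the error in $(q-a)F(a)$ is then at most $6\sqrt{\nu\omega}+\nu$ for every $q\in W$. So $q$ is removed whenever
$$\operatorname{err}(q)+6\sqrt{\nu\omega}+\nu\le\varepsilon/32\qquad\text{for all }F'\in\mathcal C.\tag{12}$$
From here on, $c_0$ is a sufficiently small absolute constant.

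Let $k$ be the smallest power of two that is at least $1+128w/\varepsilon$. It lies in $\mathcal K$ because $\varepsilon>T^{-1/2}$. By (∗) with $\psi=F$, three quarters of the bids $q\in Z$ lie between two $k$-anchors whose $F$-values differ by at most $\varepsilon/128$. For these bids, monotonicity and (6) give
$$\operatorname{err}(q)\le\varepsilon/128+4\sqrt{k\nu}.$$
If $k\nu\le c_0\varepsilon^2$, they satisfy (12). A stalled stage therefore has $n=\widetilde O(k/\varepsilon^2)$, which is the first bound.

For the second bound we may assume $w\gamma>\varepsilon^2$, since otherwise $w/\varepsilon\le\sqrt{w/\gamma}$. Let $k$ be the smallest power of two that is at least $1+\sqrt{w/\gamma}$. Again $k\in\mathcal K$. If $k\nu\le c_0\varepsilon^2$, then every $k$-anchor $c$ satisfies $\operatorname{err}(c)\le4\sqrt{c_0}\,\varepsilon$, and
$$\frac{\nu w}{k\gamma}\le k\nu\le c_0\varepsilon^2,\qquad\frac\nu\gamma\le\frac{c_0\varepsilon^2}{\sqrt{w\gamma}}\le c_0\varepsilon.$$
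By Lemma 4, half of $Z$ satisfies (12). So a stalled stage again has $n=\widetilde O(k/\varepsilon^2)$. ∎

#### B.3.5. Proof of Lemma 6

Set $\eta=c_0\varepsilon/\ln T$. For a window with a stalled stage, define its *reach* $D_W=\gamma\eta^2/\nu$, where $\nu$ belongs to its last stalled stage. It suffices to prove $\sum_WD_W=\widetilde O(1)$. By Lemma 3, windows with $D_W<\omega$ contribute $O(\log T)$. We therefore consider only windows with $D_W\ge\omega$.

For $F'\in\mathcal C$, fix a $G'$ that passes all completed stages with it, and let $\lambda=G'/G$ wherever $G>0$. Note that $\lambda(1)=1$. For $y\ge F(0)$, let $Q(y)=\max\{q\in\mathcal P:F(q)\le y\}$. Dyadic intervals have the form $(y-D,y]$, with the point $0$ added to the leftmost interval of each length.

*Step 1: one link of the chain.* Let $I=(y-D,y]$ be dyadic, let $\omega$ be a class, and put $\theta=\eta/\omega$. Call $(I,\omega)$ *calibrated* at a given time if there are $1$-anchors $p_1<p_2$, from completed stages of this level with a common $\nu$, such that
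$$y-2D\le F(p_1),\qquad F(p_2)\le y-D/2,\qquad\sqrt{\nu D/\gamma}\le\theta d,\tag{13}$$
where $d=F(p_2)-F(p_1)$.

Suppose this holds, and let $q$ be $Q(y)$ or $Q(y-D/2)$. Then $q\ge p_2$, $G(q)\ge\gamma$ and $H_{p_1}(q)\le2DG(q)$. Dividing (7) by $G(q)d$ and using $d\le2D$ gives
$$\Big|\lambda(q)\frac{d'}d-1\Big|\le4\sqrt2\,\theta+4\theta^2\le10\theta.$$
The factor $d'/d$ is the same at both points. Since $\theta\le1/20$,
$$\big|\ln\lambda(Q(y))-\ln\lambda(Q(y-D/2))\big|\le40\eta/\omega.\tag{14}$$

*Step 2: a stalled window has a missing link.* We claim that, at the end of the last stalled stage of $W$, there is a dyadic interval $I$ such that $|I|>D_W$, the lower half of $I$ contains $F(z)$, and $(I,\omega)$ is not calibrated.

Suppose not. Let $D_0$ be the largest dyadic length that is at most $\min\{D_W,1\}$, so that $D_0\ge\omega$. Descend from $[0,1]$ through the dyadic intervals containing $F(z)$, down to the one of length $D_0$. Let $y_0$ be its right endpoint, and let $\bar q=Q(y_0)\ge z$.

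There are at most $\log_2(1/\varepsilon)\le\ln T$ steps. A step into an upper half leaves the right endpoint unchanged, and a step into a lower half is covered by (14). Starting from $\lambda(Q(1))=1$, we get
$$|\ln\lambda(\bar q)|\le40c_0\varepsilon/\omega.$$

We also have $F(\bar q)-F(a)\le D_0+w\le2D_W$. Apply (7) at $\bar q$ to $a$ and any $1$-anchor $c$ of the stage. Since $\nu/\gamma=\eta^2/D_W\le\eta$,
$$|\lambda(\bar q)x'(c)-x(c)|\le4\sqrt{2\nu D_W/\gamma}+2\nu/\gamma\le8\eta.$$
As $x(c)\le\omega$, the last two displays give $\operatorname{err}(c)\le Cc_0\varepsilon$ for every $F'\in\mathcal C$. Moreover $\sqrt{\nu\omega/\gamma}\le\eta$. Lemma 4 with $k=1$ now shows that half of $Z$ satisfies (12). The stage is then not stalled, a contradiction.

*Step 3: sharing the cost.* Charge each window to one interval $I$ supplied by Step 2. Fix $I$, a class $\omega$ and a stage length. Suppose that $M$ windows of this class, with this value of $n_W$, are charged to $I$. They share the same $\nu$ and the same reach $D_W$. We show that
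$$MD_W\le512^2|I|.\tag{15}$$

For $M=1$ this follows from $D_W<|I|$. For $M\ge2$, let $p_1$ be the smallest $a$ and $p_2$ the largest $z$ among these windows. The first two conditions of (13) hold, because every $F(z)$ lies in the lower half of $I$ and $\omega\le|I|$. Lemma 3 gives $d\ge M\omega/512$.

When the latest of the $M$ stalled stages ends, all of them are complete, yet $(I,\omega)$ is not calibrated. So the third condition of (13) fails:
$$\sqrt{\nu|I|/\gamma}>\eta M/512.$$
This says $M^2D_W<512^2|I|$, which implies (15).

Every charged interval has length at least $\varepsilon$, so the charged intervals have total length $O(\log T)$. There are $O(\log T)$ classes and $O(\log T)$ stage lengths. Summing (15) gives $\sum_WD_W=O(\log^3T)$. ∎

## Appendix C. Proofs of Section 4

We use a standard testing bound. Let $E_1,\dots,E_N$ be disjoint events with $N\ge4$, and suppose $\frac1N\sum_j\mathrm{KL}(P_0\|P_j)\le1/32$. Then the inequalities of Pinsker and Jensen give
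$$\frac1N\sum_{j=1}^NP_j(E_j)\le\frac14+\frac18=\frac38.\tag{16}$$

In each construction, all competing-bid distributions have the same finite support, which contains $0$. Rounding a bid down to the support preserves its feedback and cannot reduce its utility. We may therefore assume that the learner bids only support points.

### C.1. Proof of Theorem 3

**Parameters.** Let $\bar\varepsilon=\Psi/T\le1$ and $B=T\bar\varepsilon^2\in[1,T]$. The four terms of $\Psi$ give, in order,
$$\gamma B^2\le\rho,\qquad\gamma B\le1,\qquad\gamma B^2\le\bar\varepsilon^{-1/2},\qquad B\bar\varepsilon\le1.$$
Set $m=\lceil\gamma B^2\rceil$ and $N=\lceil8B/m\rceil$. Then
$$m\le\min\{\rho,\,T,\,2B,\,2\bar\varepsilon^{-1/2}\},\qquad N\ge4,\qquad8B\le mN\le10B,\qquad\gamma NB\le10.\tag{17}$$
Put
$$w=\frac1{12m},\qquad h=\frac wN,\qquad n=\lfloor T/m\rfloor,\qquad\varepsilon=\frac{\bar\varepsilon}{480}.$$
It follows that $\varepsilon\le h/4$, $\varepsilon\le1/(48m^2)$ and $mn\ge T/2$.

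**Instances.** For $i=1,\dots,m$, let $v^{(i)}=\frac12+\frac i{2m}$. The value $v^{(i)}$ is presented for $n$ consecutive rounds, called block $i$. The blocks come in the order $m,m-1,\dots,1$. Any remaining rounds use $v^{(1)}$ and are ignored.

Divide $[\frac14,\frac12]$ into $m$ consecutive pieces of length $3w$. Let $\varphi$ be the continuous function with $\varphi(\frac14)=0$ and slope $v^{(i)}$ on piece $i$. Then $\varphi(x)/x$ increases strictly, from $0$ to at most $1/2$. For $j=1,\dots,N$, define
$$x_{i,j}=\tfrac14+(3i-2)w+jh,\qquad q_{i,j}=\varphi(x_{i,j})/x_{i,j}.$$
The points $x_{i,j}$ lie in the middle third of piece $i$.

The baseline distribution is supported on $0$, the bids $q_{i,j}$, and $1$. It has $F(0)=1/4$ and $F(q_{i,j})=x_{i,j}$. To *plant* $q_{i,j}$, move mass $\varepsilon$ to it from the next support point. This raises $F(q_{i,j})$ by $\varepsilon$ and leaves $F$ unchanged at the other support points. We plant one uniformly random bid in each region $i$, independently across regions. Whichever bids are planted, every atom has mass at least $h/2$.

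**Gaps.** Give $q_{i,j}$ rank $i$, the bid $0$ rank $1$, and the bid $1$ rank $m+1$. At value $v^{(i)}$, a bid below $1$ with baseline winning probability $x$ has baseline utility $v^{(i)}x-\varphi(x)$. This concave function equals a constant $U_i\ge1/8$ on piece $i$, and falls with slope at least $1/(2m)$ away from that piece.

A bid of rank $r\le m$ therefore has baseline utility at most
$$U_i-|i-r|\frac w{2m}\le U_i-2\varepsilon|i-r|.$$
Planting adds at most $\varepsilon$ to this. The planted bid of region $i$ gains $\varepsilon(v^{(i)}-q_{i,j})=\varepsilon U_i/x_{i,j}\ge\varepsilon/4$. The bid $1$ has utility at most $0$. Consequently, in block $i$:

- every bid other than the planted bid of region $i$ has regret at least $\varepsilon/4$;
- every bid of rank $r<i$ has regret at least $\varepsilon(i-r)$.

**The price of underbidding.** Let $\bar R$ be the expected regret, averaged over the planted bids. If $\bar R>\varepsilon mn$ we are done, so assume $\bar R\le\varepsilon mn$.

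Let $Y_i$ count the bids of rank at most $i$ made up to the end of block $i$. A bid of rank $r$ made in block $i$ is counted in $(i-r+1)_+$ of these variables. By the second gap bound,
$$\sum_i\mathbb EY_i\le mn+\bar R/\varepsilon\le2mn.$$
Markov's inequality gives
$$\sum_i\mathbb P(Y_i>8n)\le m/4.\tag{18}$$

**Testing in one region.** Fix $i$ and the planted bids of the other regions. Stop the interaction at the end of block $i$, or just before the feedback to the $(8n+1)$-th bid of rank at most $i$, whichever comes first. Let $P_j$ be the law of the stopped transcript when $q_{i,j}$ is planted, and $P_0$ its law when region $i$ has no planted bid.

Revealing $s_t$ can only increase the one-round divergence between these two instances. Using $\mathrm{KL}\le\chi^2$, we bound it in three cases.

- A bid of rank above $i$ wins against both modified atoms, so its divergence is zero.
- If $s_t=1$, only the auction outcome is informative. The divergence is at most $6\varepsilon^2$ at the bid $q_{i,j}$ and zero elsewhere.
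- If $s_t=0$, the feedback is a function of $b_t$. The divergence is at most $2\varepsilon^2/(h/2)=4\varepsilon^2/h$.

At most $8n$ bids of rank at most $i$ receive feedback. By the chain rule and (17),
$$\frac1N\sum_j\mathrm{KL}(P_0\|P_j)\le8n\Big(\frac{6\varepsilon^2}N+\frac{4\gamma\varepsilon^2}h\Big)\le\frac{48B/(mN)+384\gamma NB}{480^2}\le\frac{3846}{480^2}<\frac1{32}.$$

Let $E_j$ be the event that $Y_i\le8n$ and $q_{i,j}$ is played more than $n/2$ times in block $i$. These events are disjoint and are determined by the stopped transcript, so (16) applies.

**Conclusion.** By (16) and (18), the expected number of blocks in which the block's planted bid is played more than $n/2$ times is at most $3m/8+m/4=5m/8$. Every other block has regret at least $n\varepsilon/8$. Hence
$$\bar R\ge\frac{3mn\varepsilon}{64}\ge\frac{3T\varepsilon}{128}=\Omega(\Psi),$$
and some instance has regret at least this average. ∎

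### C.2. Proof of Proposition 5

Set
$$N=\max\{4,\lceil T^{1/3}\rceil\},\qquad h=\frac1{4N},\qquad\beta=\frac1{4\ln(N+1)},\qquad\varepsilon=\frac{\beta h}4.$$
For $l=0,\dots,N$, let $x_l=\frac14+lh$ and $q_l=1-\frac1{4x_l}$. The baseline $F_0$ is supported on these bids and $1$, with $F_0(q_l)=x_l$. Every $q_l$ then has utility $1/4$. For $j=1,\dots,N$, obtain $F_j$ by planting $q_j$ as in C.1. Under $F_j$, the bid $q_j$ beats every other support point by at least $\varepsilon/2$.

In instance $j\in\{0,\dots,N\}$, the auctioneer rounds the learner's bid down to the support. If the result is $q_i$, he uses the shill CDF on the same support given by $G(q_l)=1/2$ for $l\le i$ and
$$G(q_l)=\frac{(1+l-i)^\beta}2\cdot\frac{x_l-x_i}{F_j(q_l)-F_j(q_i)}\qquad\text{for }l>i.$$
If the result is $1$, the learner wins surely and he uses the shill $0$.

We check that this is a CDF. All displayed values are at most $\frac23e^{1/4}<1$. Write $d=l-i$. The second factor differs from $1$ in only two cases.

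- If $j>i$, it equals $1/(1+\beta/(4d))$ at the single point $l=j$. Monotonicity holds because $(1+1/d)^\beta\ge1+\beta/(2d)$.
- If $j=i\ge1$, it equals $1/(1-\beta/(4d))$ for all $d\ge1$. The product is at least $1/2$, and its logarithmic derivative in $d$ is $\frac\beta{1+d}-\frac\beta{d(4d-\beta)}\ge0$.

By construction, $H_{q_i}(q_l)$ does not depend on the instance. So the feedback in instance $j$ differs from the baseline only at the bid $q_j$, where probability $\varepsilon$ moves from the report $1$ to a win. Both outcomes have probability at least $1/4$, so the one-round divergence is at most $8\varepsilon^2$.

The chain rule gives $\frac1N\sum_j\mathrm{KL}(P_0\|P_j)\le8T\varepsilon^2/N\le1/32$. Apply (16) to the events that $q_j$ is played more than $T/2$ times. The average regret is at least
$$\frac58\cdot\frac T2\cdot\frac\varepsilon2=\Omega\big(T^{2/3}/\log T\big).\qquad∎$$
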